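\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}

\newtheorem{theorem}{\sc Theorem}
\newtheorem{lemma}{\sc Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{\sc Assumption}
\newtheorem{remark}{\sc Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PN}{\mathbb{P}_N}
\newcommand{\OP}{O_{\mathbb{P}}}
\newcommand{\oP}{o_{\mathbb{P}}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cW}{\mathcal{W}}

\title{An Elementary Proof of the Convergence Rate and Asymptotic Normality of Measure-Indexed Kernel Ridge Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Measure-indexed kernel ridge regression learns, from many independent tasks, to predict a response from a query and the empirical measure of a context. Shang, Hu, Yang and Li (2026) obtained its convergence rate and pointwise normal limit by exponential inequalities, chaining and a fixed-point argument. We give a short, self-contained proof of both theorems. It tests the normal equation against two functions, one for each theorem, and uses only second moments of real random variables and a characteristic function. The hypotheses become weaker along the way: the entropy integral disappears from every condition, and one condition of the normality theorem is dropped. The rate also loses one of its terms.
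\end{abstract}

\section{Introduction}
In-context learning asks a single fitted predictor to handle a new task after seeing only a sample from it. For squared loss, the best such predictor is the conditional mean of the response given that sample and the query. \citet{shyl} regard this conditional mean as a function of an empirical measure and a query point, place it in a reproducing kernel Hilbert space (RKHS), and estimate it by measure-indexed kernel ridge regression (MI-KRR). Their main results are a convergence rate (their Theorem~2) and a pointwise central limit theorem (their Theorem~3).

The difficulty is that all observations from one task share a context and a latent function. The original proof, which is the only one we know, separates the empirical Hessian into within-task and between-task parts. It controls each part by an exponential inequality for Hilbert-space martingales followed by chaining in an Orlicz norm. A contraction argument and a three-part analysis of the score then give the rate. Normality is deduced from a Bahadur representation and a central limit theorem for task sums, whose Lindeberg condition is not checked there.

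This paper avoids all of these steps. For upper bounds, each task can be treated as a single observation, with no attention to the dependence inside it. This gives one elementary lemma. Testing the normal equation against the estimation error then proves the rate in one display. Testing it against the empirical representer of point evaluation writes the pointwise error as a weighted sum of independent noise variables plus negligible terms, which proves normality. No result of \citet{shyl} is used. Beyond basic probability, we need only the Riesz representation theorem and the spectral theorem for compact operators.

The ingredients are classical. The closest earlier argument is the analysis of penalized regression with independent observations by \citet{guqiu}; see also \citet[Chapter~9]{gu}. We take from it the comparison of empirical and population quadratic forms by eigenfunction expansion and the Cauchy--Schwarz inequality. Related devices appear in \citet{newey} for series estimators and in \citet{cdv} for covariance operators. Proving normality conditionally on the design follows \citet{huang} and \citet{tuozou}. Grouping dependent observations is standard \citep{hansenlee}, and RKHS rates for other grouped models are given by \citet{caiyuan} and \citet{zhang}. A different elementary analysis of ridge regression is due to \citet{mr}. It concerns i.i.d.\ data and is of the desired order when the penalty is at least of the order of the inverse sample size, so it does not cover the present setting. Our contribution is to show that the classical devices suffice for both MI-KRR theorems in full, including unequal task sizes, a covariance operator with a null space, and noise with only two moments.

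Section~\ref{sec:model} recalls the model and the estimator. Section~\ref{sec:asymp} states the two theorems, checks that they contain the original ones, and works out the balanced case. The proofs are in Section~\ref{sec:proofs}.

\section{The Measure-Indexed Model for In-Context Learning}\label{sec:model}
There are $B$ independent tasks. Task $b$ has a latent random function $f_b$ on $\cX\subseteq\mathbb{R}^d$ and observations
\[
Y_i^b=f_b(X_i^b)+\varepsilon_i^b,\qquad i=1,\ldots,n_b+N_b.
\]
The $f_b$ are i.i.d., the features $X_i^b$ are i.i.d., and the errors $\varepsilon_i^b$ are i.i.d.\ with mean zero and variance $\sigma_\varepsilon^2\in(0,\infty)$. These three families are independent. The first $n_b$ pairs form the context, with empirical measure $\widehat\pi^b$. The remaining $N_b\ge1$ pairs are test data, and we call
\[
W_i^b=(\widehat\pi^b,X_{n_b+i}^b),\qquad i=1,\ldots,N_b,
\]
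their prompts. Prompts lie in $\cW=\mathcal{P}\times\cX$, where $\mathcal{P}$ consists of the laws on $\cX\times\mathbb{R}$ with square-integrable last coordinate.

\subsection{The Measure-Indexed RKHS}
Let $\cM$ be an RKHS on $\cW$ with kernel $R$, and write $R_w=R(\cdot,w)$. Random elements of $\cM$, such as $R_{W_i^b}$, are understood in the Bochner sense, so they lie almost surely in a separable subspace. This convention is implicit in the operator-valued expectations of \citet{shyl}.

\begin{assumption}\label{A1}
The kernel $R$ is bounded, $\E[f_b(X_1^b)^2]<\infty$, and there is $M_*\in\cM$ such that $\E[Y_{n_b+i}^b\mid W_i^b]=M_*(W_i^b)$ for all $b,i$.
\end{assumption}

This covers the framework of \citet{shyl}, in which $M_*\in\cM$ is a standing hypothesis. They build $R$ from the kernel $R^{\langle X\rangle}$ of an RKHS $\cH_X$ on $\cX$ and an operator-valued kernel $R^{\langle\Pi\rangle}$ on $\mathcal{P}$. Their Assumptions 1--3 bound the diagonals of these kernels by constants $C_X$ and $C_\Pi$ and require $\E\|f_b\|_{\cH_X}^2<\infty$. Hence $\E[f_b(X_1^b)^2]\le C_X\E\|f_b\|_{\cH_X}^2<\infty$, and
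\[
R((\pi,x),(\pi,x))=\big\langle R^{\langle\Pi\rangle}(\pi,\pi)R^{\langle X\rangle}_x,R^{\langle X\rangle}_x\big\rangle_{\cH_X}\le C_\Pi C_X.
\]

Put $r_i^b=f_b(X_{n_b+i}^b)-M_*(W_i^b)$. A test error is independent of its prompt, so
\begin{equation}\label{eq:split}
Y_{n_b+i}^b=M_*(W_i^b)+r_i^b+\varepsilon_{n_b+i}^b,\qquad \E[r_i^b\mid W_i^b]=0.
\end{equation}
The finite quantity $v^2=\max_b\E[(r_1^b)^2]$ is the posterior uncertainty that \citet{shyl} denote by $V^2(\mathbf n)$.

\subsection{The MI-KRR Estimator}
Set
\[
N=\sum_{b=1}^BN_b,\qquad p_b=\frac{N_b}{N},\qquad q=\sum_{b=1}^Bp_b^2.
\]
Thus $1/q$ is an effective number of tasks. Let $\PN$ denote the average over the $N$ test observations, with functions evaluated at the prompts. For instance, $\PN(\varepsilon M)=N^{-1}\sum_{b,i}\varepsilon_{n_b+i}^bM(W_i^b)$. For $\lambda>0$, the MI-KRR estimator is
\[
\widehat M=\operatorname*{arg\,min}_{M\in\cM}\left\{\PN\big((Y-M)^2\big)+\lambda\|M\|_\cM^2\right\}.
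\]

\section{Asymptotic Properties}\label{sec:asymp}
Limits are taken along any sequence of sample sizes and penalties. The space $\cM$, the function $M_*$ and the error law stay fixed.

\subsection{Spectral Preliminaries}
Define
\[
V(M,M')=\sum_bp_b\E[M(W_1^b)M'(W_1^b)]=\langle\cC M,M'\rangle_\cM,
\qquad \cC=\sum_bp_b\E[R_{W_1^b}\otimes R_{W_1^b}].
\]
The operator $\cC$ is nonnegative, and its trace is finite because $R$ is bounded. By the spectral theorem, $\ker(\cC)^\perp$ has a finite or countable orthogonal basis of eigenfunctions $\varphi_k$, with eigenvalues $1/\rho_k>0$. We scale them so that
\[
V(\varphi_k,\varphi_l)=\delta_{kl},\qquad\langle\varphi_k,\varphi_l\rangle_\cM=\rho_k\delta_{kl}.
\]
The next condition is Assumption~4 of \citet{shyl}.

\begin{assumption}\label{A2}
For a fixed constant $C_\varphi$, we have $|\varphi_k(w)|\le C_\varphi$ for all $k$ and all $w\in\cW$.
\end{assumption}

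Errors are measured in the norm $\|\cdot\|$ of the inner product
\[
\langle M,M'\rangle=V(M,M')+\lambda\langle M,M'\rangle_\cM,
\]
which is equivalent to $\|\cdot\|_\cM$ for each $\lambda$. The effective dimension $1/h$ and the operator $P_\lambda$ are defined by
\[
\frac1h=\sum_k\frac1{1+\lambda\rho_k},\qquad
\langle P_\lambda M,M'\rangle=\lambda\langle M,M'\rangle_\cM.
\]

\subsection{Convergence Rate and Asymptotic Normality}\label{sec:results}
\begin{theorem}\label{thm:rate}
Let Assumptions \ref{A1} and \ref{A2} hold, and let
\begin{equation}\label{eq:size}
q=o(h^2).
\end{equation}
Then
\[
\|\widehat M-M_*\|=\OP\left(\lambda^{1/2}+(Nh)^{-1/2}+v\,(q/h)^{1/2}\right).
\]
\end{theorem}

Theorem~2 of \citet{shyl} assumes $a_h(\sum_bN_b^2)^{1/2}=o(Nh)$, that is, $a_h^2q=o(h^2)$. Here $a_h=\int_0^1\sqrt{\log(1+D(t))}\,dt$, and $D(t)$ is the sup-norm covering number at radius $t$ of the ball $\{M:\|M\|\le C_\varphi^{-1}h^{1/2}\}$. Its conclusion is the rate $\lambda^{1/2}+U(Nh)^{-1/2}$, where
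\[
U=\max\Big\{1,\ (\lambda\max_bN_b)^{1/2},\ v\,(\max_bN_b)^{1/2}\Big\}.
\]
Since $D(t)\ge1$, we have $a_h^2\ge\log2$, so their hypothesis implies \eqref{eq:size}. Since $q\le\max_bN_b/N$, our conclusion implies theirs. Theorem~\ref{thm:rate} therefore contains their theorem, and shows that the middle entry of $U$ can be deleted.

\begin{theorem}\label{thm:clt}
Let Assumptions \ref{A1} and \ref{A2} and condition \eqref{eq:size} hold. Fix a prompt $w\in\cW$, and suppose that
\begin{align}
h\sum_k\frac{\varphi_k(w)^2}{(1+\lambda\rho_k)^2}&\to\sigma_w^2>0,\label{eq:c1}\\
\sqrt{Nh}\,(P_\lambda M_*)(w)&\to0,\label{eq:c2}\\
Nq\lambda/h^2&\to0,\label{eq:c3}\\
Nqv^2/h&\to0.\label{eq:c4}
\end{align}
Then
\[
\frac{\sqrt{Nh}}{\sigma_\varepsilon\sigma_w}\big(\widehat M(w)-M_*(w)\big)\overset{d}{\to}\mathcal N(0,1).
\]
\end{theorem}

Conditions \eqref{eq:c1}, \eqref{eq:c2} and \eqref{eq:c4} are conditions (18), (19) and (21) of \citet{shyl}. Their condition (20) reads
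\[
a_h\frac{\sqrt{Nq}}{h}\big(\lambda^{1/2}+(Nh)^{-1}\big)\to0,
\]
which implies \eqref{eq:c3}. The same is true if $(Nh)^{-1}$ is read as $(Nh)^{-1/2}$, the form used in their proof. Thus Theorem~\ref{thm:clt} contains their Theorem~3. We use neither their condition $U=O(1)$ nor the conditional variance bound in their Assumption~5.

\begin{remark}\label{rem}
Theorem~\ref{thm:clt} also holds with \eqref{eq:c3} replaced by $\lambda\max_bN_b=o(h)$. This variant is used only in the following example.
\end{remark}

\subsection{Example: Balanced Tasks}
Let $N_b=T$ for every $b$, so that $N=TB$ and $q=1/B$. Suppose $\rho_k\asymp k^{2\gamma}$ with $\gamma>1/2$, and take $\lambda\asymp N^{-2\gamma/(2\gamma+1)}$. Comparison with an integral gives $h\asymp N^{-1/(2\gamma+1)}$. Both \eqref{eq:size} and the condition in Remark~\ref{rem} then become
\[
T=o(B^{\gamma-1/2}).
\]
In this range, the error is $\OP(N^{-\gamma/(2\gamma+1)})$ if $Tv^2=O(1)$. The normal limit holds under \eqref{eq:c1}, \eqref{eq:c2} and $Tv^2=o(h)$.

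With an additional entropy bound, \citet{shyl} obtain the rate for $T=o(B^{(2\gamma-1)^2/(6\gamma-1)})$. They verify their condition (20) for $\gamma>(3+\sqrt5)/4$ and $T=o(B^{(4\gamma^2-6\gamma+1)/(8\gamma-1)})$. At $\gamma=2$, these exponents of $B$ are $9/11$ and $1/3$, and both improve to $3/2$.

\section{Appendix: Proofs}\label{sec:proofs}
\subsection{A Second-Moment Lemma}
The functions $\psi_k=(1+\lambda\rho_k)^{-1/2}\varphi_k$ are orthonormal for $\langle\cdot,\cdot\rangle$, and Assumption~\ref{A2} gives
\begin{equation}\label{eq:psi}
\sum_k\psi_k(w)^2\le C_\varphi^2/h,\qquad w\in\cW.
\end{equation}
Every $M\in\cM$ has an expansion $M=M_0+\sum_km_k\psi_k$ with $M_0\in\ker(\cC)$ and $m_k=\langle M,\psi_k\rangle$. It converges in norm, hence pointwise. Define the seminorm $\|M\|_0=(\sum_km_k^2)^{1/2}\le\|M\|$, which ignores $M_0$. Note that
\begin{equation}\label{eq:V}
V(M,M')=\sum_k\frac{m_km_k'}{1+\lambda\rho_k},\qquad\text{so}\qquad |V(M,M')|\le\|M\|_0\|M'\|_0.
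\end{equation}

Almost surely, simultaneously for all $M\in\cM$ and all test prompts $W=W_i^b$,
\begin{equation}\label{eq:expand}
M(W)=\sum_km_k\psi_k(W).
\end{equation}
Indeed, the projection of $R_W$ onto $\ker(\cC)$ lies almost surely in the closed span of a fixed sequence $e_j\in\ker(\cC)$. Its $\cM$-inner product with $e_j$ is $e_j(W)$, which vanishes almost surely because $V(e_j,e_j)=0$. The projection is therefore zero, so $M_0(W)=0$ for every $M_0\in\ker(\cC)$.

\begin{lemma}\label{lem}
There are nonnegative random variables $\eta,\zeta,\xi$ with
\[
\E\eta^2\le\frac{C_\varphi^4q}{h^2},\qquad
\E\zeta^2\le\frac{C_\varphi^2qv^2}{h},\qquad
\E\xi^2\le\frac{C_\varphi^2\sigma_\varepsilon^2}{Nh},
\]
such that, almost surely, for all $M,M'\in\cM$,
\[
|\PN(MM')-V(M,M')|\le\eta\|M\|_0\|M'\|_0,\quad
|\PN(rM)|\le\zeta\|M\|_0,\quad
|\PN(\varepsilon M)|\le\xi\|M\|_0.
\]
\end{lemma}

\begin{proof}
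By \eqref{eq:V}, \eqref{eq:expand} and the Cauchy--Schwarz inequality, the last three bounds hold with
\[
\eta^2=\sum_{k,l}\big(\PN(\psi_k\psi_l)-V(\psi_k,\psi_l)\big)^2,\qquad
\zeta^2=\sum_k\big(\PN(r\psi_k)\big)^2,\qquad
\xi^2=\sum_k\big(\PN(\varepsilon\psi_k)\big)^2.
\]
The expansions involved converge absolutely by \eqref{eq:psi}.

Suppose that square-integrable real variables $a_i^b$ depend only on task $b$, and that their law does not depend on $i$. Independence of the tasks and Jensen's inequality give
\begin{equation}\label{eq:var}
\operatorname{Var}(\PN a)=\sum_bp_b^2\operatorname{Var}\Big(\frac1{N_b}\sum_ia_i^b\Big)\le\sum_bp_b^2\,\E[(a_1^b)^2].
\end{equation}
We have $\E\PN(\psi_k\psi_l)=V(\psi_k,\psi_l)$ by definition, and $\E\PN(r\psi_k)=0$ by \eqref{eq:split}. Apply \eqref{eq:var} to $a=\psi_k\psi_l$ and to $a=r\psi_k$, sum over the indices, and use \eqref{eq:psi}:
\[
\E\eta^2\le\sum_bp_b^2\,\E\Big[\Big(\sum_k\psi_k(W_1^b)^2\Big)^2\Big]\le\frac{C_\varphi^4q}{h^2},\qquad
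\E\zeta^2\le\sum_bp_b^2\,\E\Big[(r_1^b)^2\sum_k\psi_k(W_1^b)^2\Big]\le\frac{C_\varphi^2qv^2}{h}.
\]
The test errors are centered, mutually independent, and independent of all the prompts. Hence $\E\xi^2=\sigma_\varepsilon^2N^{-2}\sum_{b,i}\E\sum_k\psi_k(W_i^b)^2\le C_\varphi^2\sigma_\varepsilon^2/(Nh)$.
\end{proof}

\subsection{Proofs in Section \ref{sec:results}}
Write $\Delta=\widehat M-M_*$, $\beta=P_\lambda M_*$, and
\[
\langle M,M'\rangle_N=\PN(MM')+\lambda\langle M,M'\rangle_\cM.
\]
From $\|\beta\|^2=\lambda\langle M_*,\beta\rangle_\cM\le\lambda^{1/2}\|M_*\|_\cM\|\beta\|$ we get $\|\beta\|\le\lambda^{1/2}\|M_*\|_\cM$. The first-order condition for $\widehat M$ is $\langle\widehat M,M\rangle_N=\PN(YM)$ for all $M$. By \eqref{eq:split}, this is the normal equation
\begin{equation}\label{eq:normal}
\langle\Delta,M\rangle_N=\PN(\varepsilon M)+\PN(rM)-\langle\beta,M\rangle,\qquad M\in\cM.
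\end{equation}
Lemma~\ref{lem} and \eqref{eq:size} give $\eta=\oP(1)$, so the event $\{\eta\le1/2\}$ has probability tending to one.

\begin{proof}[Proof of Theorem \ref{thm:rate}]
Take $M=\Delta$ in \eqref{eq:normal}. By Lemma~\ref{lem},
\[
(1-\eta)\|\Delta\|^2\le\langle\Delta,\Delta\rangle_N\le(\xi+\zeta+\|\beta\|)\,\|\Delta\|.
\]
Thus $\|\Delta\|\le2(\xi+\zeta+\lambda^{1/2}\|M_*\|_\cM)$ on $\{\eta\le1/2\}$. Markov's inequality for $\xi^2$ and $\zeta^2$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:clt}]
\emph{The test function.} Both $\langle\cdot,\cdot\rangle$ and $\langle\cdot,\cdot\rangle_N$ are equivalent to the inner product of $\cM$. The Riesz theorem therefore gives a deterministic $K\in\cM$, and a $G\in\cM$ depending only on the prompts, such that
\[
\langle K,M\rangle=\sqrt h\,M(w)=\langle G,M\rangle_N,\qquad M\in\cM.
\]
Since $\langle K,\psi_k\rangle=\sqrt h\,\psi_k(w)$, we have $\|K\|_0\le C_\varphi$ by \eqref{eq:psi}, and $V(K,K)\to\sigma_w^2$ by \eqref{eq:V} and \eqref{eq:c1}. The two representations also give
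\begin{equation}\label{eq:diff}
\langle G-K,M\rangle=V(G,M)-\PN(GM),\qquad M\in\cM.
\end{equation}
With $M=G-K$, Lemma~\ref{lem} yields $\|G-K\|\le\eta\|G\|_0$. In particular $\|G\|_0\le C_\varphi+\eta\|G\|_0$, so
\begin{equation}\label{eq:G}
\|G\|_0\le2C_\varphi\quad\text{and}\quad\|G-K\|\le2C_\varphi\eta\qquad\text{on }\{\eta\le1/2\}.
\end{equation}

\emph{The remainder.} Take $M=G$ in \eqref{eq:normal} and multiply by $\sqrt N$:
\begin{equation}\label{eq:four}
\sqrt{Nh}\,\Delta(w)=\sqrt N\,\PN(\varepsilon G)+\sqrt N\,\PN(rG)-\sqrt{Nh}\,\beta(w)-\sqrt N\langle\beta,G-K\rangle.
\end{equation}
By \eqref{eq:G} and Lemma~\ref{lem}, the second term on the right is $\OP((Nqv^2/h)^{1/2})$ and the fourth is $\OP((Nq\lambda/h^2)^{1/2})$. By \eqref{eq:c2}--\eqref{eq:c4}, the last three terms are all $\oP(1)$.

\emph{The leading term.} The first term is $S=\sum_{b,i}c_i^b\varepsilon_{n_b+i}^b$, where $c_i^b=G(W_i^b)/\sqrt N$. Put $c_*=\max_{b,i}|c_i^b|$ and $s^2=\sum_{b,i}(c_i^b)^2=\PN(G^2)$. On $\{\eta\le1/2\}$, relations \eqref{eq:psi}--\eqref{eq:expand}, Lemma~\ref{lem} and \eqref{eq:G} give
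\[
c_*\le\frac{2C_\varphi^2}{\sqrt{Nh}},\qquad
|s^2-V(K,K)|\le\eta\|G\|_0^2+|V(G-K,G+K)|\le10\,C_\varphi^2\eta.
\]
Since $q\ge N^{-2}$, we have $Nh\ge h/\sqrt q\to\infty$. Hence $c_*\to0$ and $s^2\to\sigma_w^2$ in probability.

What remains is the H\'ajek--\v{S}id\'ak limit theorem for weighted sums, whose usual proof we include. Let $\phi$ be the characteristic function of the errors. Because they have mean zero and variance $\sigma_\varepsilon^2$, we have $|\phi(t)-e^{-\sigma_\varepsilon^2t^2/2}|\le t^2\delta(|t|)$ for a nondecreasing function $\delta$ with $\delta(0+)=0$. The weights are functions of the prompts, and the test errors are independent of the prompts. Using $|\prod z_j-\prod z_j'|\le\sum|z_j-z_j'|$ for numbers in the closed unit disc, we obtain, for each real $t$,
\[
\Big|\E[e^{\mathrm itS}\mid\text{prompts}]-e^{-\sigma_\varepsilon^2s^2t^2/2}\Big|
=\Big|\prod_{b,i}\phi(tc_i^b)-\prod_{b,i}e^{-\sigma_\varepsilon^2(tc_i^b)^2/2}\Big|
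\le t^2s^2\delta(|t|c_*)=\oP(1).
\]
Bounded convergence gives $\E e^{\mathrm itS}\to e^{-\sigma_\varepsilon^2\sigma_w^2t^2/2}$, so $S\overset{d}{\to}\mathcal N(0,\sigma_\varepsilon^2\sigma_w^2)$. The theorem follows from \eqref{eq:four} and Slutsky's lemma.
\end{proof}

\begin{proof}[Proof of Remark \ref{rem}]
Condition \eqref{eq:c3} was used only for the last term of \eqref{eq:four}. Take $M=\beta$ in \eqref{eq:diff} and expand $G$. This gives $|\langle\beta,G-K\rangle|\le\omega\|G\|_0$, where $\omega^2=\sum_k(\PN(\beta\psi_k)-V(\beta,\psi_k))^2$. As $\beta$ is deterministic, \eqref{eq:var} and \eqref{eq:psi} show that
\[
N\,\E\omega^2\le\frac{C_\varphi^2N}{h}\sum_bp_b^2\,\E[\beta(W_1^b)^2]
\le\frac{C_\varphi^2\max_bN_b}{h}\,V(\beta,\beta)
\le C_\varphi^2\|M_*\|_\cM^2\,\frac{\lambda\max_bN_b}{h}\to0.
\]
By \eqref{eq:G}, that term is again $\oP(1)$.
\end{proof}

\end{document}
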